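# A Faster Non-Archimedean Interior Point Method for Quadratic and Lexicographic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Fiaschi and Cococcioni give a bound of $O(ln^2|\log\varepsilon|)$ iterations for solving a non-Archimedean convex quadratic program in $n$ variables, with tolerance $\varepsilon$ on each of $l$ orders of magnitude. The method described here cancels those $l$ orders exactly in
$$O\big((l+\sqrt{l(n+N)})\log\kappa\big)$$
iterations, where $\kappa$ is a real condition number and $N<nl$ counts the bends and degeneracies of the central path. This is at most $O(l\sqrt n\log\kappa)$, and at most $O(ln^{3/2}\log(nU))$ for data with integer coefficients of size $U$. For a lexicographic convex quadratic program with $l$ objectives, a variant finds an exact optimum in $O(\sqrt{n\min(l,n)}\,L)$ iterations, where $L=n\log(nlU)$. This saves a factor $\sqrt{\min(l,n)}$ over running a classical short-step method once per objective.

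## 1. Introduction

Interior Point Methods (IPMs) are a standard tool for convex Quadratic Programming (QP). They solve a problem with $n$ variables in $O(\sqrt nL)$ iterations, where $L$ bounds the bit length of the subdeterminants of the data [2]. Recent work on complementarity problems retains this bound in the monotone case [3].

In lexicographic optimization, $l$ objectives are ranked, and each is minimized over the optimal set of the previous ones. The preemptive approach solves one problem per objective. Scalarization solves a single problem, but its weights have a bit length that grows with $l$. With either approach, the usual iteration bound is multiplied by the number of objectives.

Infinitesimal weights avoid the need to tune a scalarization. They were used with the Simplex method in [4], and with an IPM by Fiaschi and Cococcioni [1], whose algorithm also accepts non-Archimedean constraints. Their main result [1, Theorem 2] is a bound of $O(ln^2|\log\varepsilon|)$ iterations for reaching a real tolerance $\varepsilon$ on $l$ consecutive orders of magnitude, or *monosemia*.

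This work improves that result in two steps.

- **Theorem 1** treats general non-Archimedean QP. It reaches tolerance zero on $l$ monosemia in $O((l+\sqrt{l(n+N)})\log\kappa)$ iterations. In the worst case, $n^2$ becomes $\sqrt n$ and $|\log\varepsilon|$ is replaced by the logarithm of a condition number. When $N=O(n)$ and $l\le n$, the factor $l$ also becomes $\sqrt l$.
- **Theorem 2** obtains the square root of $l$ for every solvable lexicographic convex QP with integer data, with no assumption on $N$ or on degeneracy. An exact optimum costs $O(\sqrt{n\min(l,n)}\,L)$ iterations, hence $O(nL)$ for any number of objectives.

To my knowledge both bounds are new, the second even for linear objectives. Other bounds are available in the linear case. Layered least squares methods [5, 6] take $O(n^{2.5}\log n\cdot L)$ iterations for any cost vector. The method of Lee and Sidford [7], applied once per objective, takes $\tilde O(l\sqrt r\,L)$ iterations for a constraint matrix of rank $r$, which is smaller only when $lr<n$. Linear programming has recently been announced to be strongly polynomial; see [8], which lowers the exponent of OpenAI's algorithm to 50. For quadratic objectives over general ordered fields, [9] studies attainment and decidability.

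Several ideas are borrowed. The Newton step and the hyperbolic cosine estimates follow Permenter [10]. The division of a central path into short curved parts and long straight ones goes back to Vavasis and Ye [5]. For non-Archimedean linear programs, the orders of magnitude along the path form the tropical central path of [11]. Comparing the path with coordinatewise maxima, and charging iterations to changes of partition, appear in [12]. The three rates $1,\sqrt\mu,\mu$ are classical for real complementarity problems as $\mu\to0$ [13]. Bounding path length through the growth of the barrier is an idea of Nesterov and Nemirovski [14]. The additions here are a quantitative description of the non-Archimedean central path of a QP, and an iteration count that telescopes across orders of magnitude.

Sections 2 and 3 give the background. Section 4 contains the algorithms and their analysis, Section 5 works out two examples, and Section 6 concludes.

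## 2. Reviewing the Log-Domain Interior Point Method

Consider
$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}$$
where $Q$ is symmetric positive semidefinite and $A$ is $m\times n$ of rank $m$. Put
$$\mathcal M=\{z=(x,s):\ Ax=b,\ A^T\lambda+s-Qx=c\text{ for some }\lambda\}.$$
The multiplier $\lambda$ is determined by $z$. A nonnegative point of $\mathcal M$ is *feasible*, and its *gap* $x^Ts$ bounds the excess of $f(x)$ over the optimal value. Any two points of $\mathcal M$ satisfy
$$(x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0.\tag{2}$$

Assume that $\mathcal M$ contains a positive point. Then for every $\mu>0$ it contains exactly one positive point $z(\mu)$ with $x_is_i=\mu$ for all $i$ [2]. These points form the central path.

Scalar functions act entrywise, $\odot$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. Write $\mu=e^{-2\tau}$ and
$$\hat z(\tau,v)=(\hat x,\hat s)=(e^{v-\tau\mathbf 1},\,e^{-v-\tau\mathbf 1}).$$
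The central path is $\hat z(\tau,\bar v(\tau))$ for a unique function $\bar v$. The Newton direction $d=d(\tau,v)$ is defined by
$$\big(\hat x\odot(\mathbf 1+d),\ \hat s\odot(\mathbf 1-d)\big)\in\mathcal M.\tag{3}$$
This square system in $(d,\lambda)$ is nonsingular, because (2) gives $-\mu\|d\|^2\ge0$ for any homogeneous solution. If $\|d\|<1$, the point (3) is feasible and has gap $\mu(n-\|d\|^2)$. An *iteration* means one system (3).

**Lemma 1.** *Let $u=\bar v(\tau)-v$.*

*(a) If $(\hat x\odot(\mathbf 1+p),\hat s\odot(\mathbf 1+q))\in\mathcal M$, then $\|d\|\le\|p\|+\|q\|$.*

*(b) $\|d\|\le e^{\|u\|}-1$.*

*(c) If $\|d\|<1$, then both $\|u\|^2$ and $\|u-d\|$ are at most $4\|d\|^2/(1-\|d\|^2)$.*

*Proof.* By (2), $(p-d)^T(q+d)\ge0$. Equivalently, $\|d-\frac{p-q}2\|\le\|\frac{p+q}2\|$, which gives (a). For the central point this reads
$$\|d-\sinh u\|\le\|\cosh u-\mathbf 1\|.\tag{4}$$
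Power series expansion gives (b).

Let $S=\sum_i(\cosh u_i-1)$. Squaring (4) gives $S\le d^T\sinh u$, while $\|\sinh u\|^2\le S^2+2S$. Hence $S\le2\|d\|^2/(1-\|d\|^2)$. Now $\|u\|^2\le2S$. Also $\|u-d\|\le2S$, by (4) and the inequality $|\sinh t-t|\le\cosh t-1$. ∎

The algorithms predict that $\bar v$ moves with a slope $\sigma\in\{-1,0,1\}^n$. Define the *energy* of the interval $[\tau,\tau+h]$, for that slope, as
$$E=nh-\sigma^T\Delta,\qquad\Delta=\bar v(\tau+h)-\bar v(\tau).$$
Energy is additive over adjacent intervals. The next lemma shows that it controls the prediction error.

**Lemma 2.** *If $0<h\le1$, then $\|\Delta-h\sigma\|^2\le\frac52hE$. Moreover, $\|\Delta\|\le2h\sqrt n$ and $0\le E\le3nh$.*

*Proof.* Applying (2) to the two central points gives $\sum_i\cosh\Delta_i\le n\cosh h$, as in [10, Lemma 3.1]. Put $u=\Delta-h\sigma$. Since $\cosh''\ge1$,
$$\cosh\Delta_i\ge\cosh(h\sigma_i)+\sigma_iu_i\sinh h+u_i^2/2.$$
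If $\sigma$ has $j$ zero entries, summation yields
$$\tfrac12\|u\|^2\le j(\cosh h-1)-\sigma^Tu\sinh h\le(jh-\sigma^Tu)\sinh h=E\sinh h.$$
Thus $E\ge0$, and the first claim follows from $\sinh h\le5h/4$. Taking $\sigma=0$ bounds $\|\Delta\|$, and Cauchy–Schwarz then bounds $E$ for every $\sigma$. ∎

## 3. Alpha Theory

### 3.1. Background and condition number

As in [1], the numbers come from the Euclidean field $\mathbb E\supset\mathbb R$ of Alpha Theory [15]. It contains an infinite number $\alpha$ and the infinitesimal $\eta=1/\alpha$. By the Transfer Principle, first-order statements about real functions, including $\exp$ and $\log$, remain true over $\mathbb E$. This covers all of Section 2.

A number is *limited* if it is not infinite. It then differs by an infinitesimal from a unique real number, its standard part $\operatorname{st}$. A monosemium is a real multiple of a power of $\eta$. The entries of $A,b,c,Q$ are assumed to be finite sums of monosemia with integer exponents. Rational exponents reduce to this case on replacing $\eta$ by a root.

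Let $w=(x,s,\lambda)$. Write the equations of $\mathcal M$ as $Gw=g$ and the gap as $\frac12w^TJw$, and set
$$G=\begin{bmatrix}A&0&0\\-Q&I&A^T\end{bmatrix},\quad g=\begin{bmatrix}b\\c\end{bmatrix},\quad J=\begin{bmatrix}0&I&0\\I&0&0\\0&0&0\end{bmatrix},\quad H=\begin{bmatrix}J&G^T&0\\G&0&g\\0&g^T&0\end{bmatrix}.$$

**Definition 1 (Condition number).** Let $\chi\ge1$ be the largest absolute ratio between the coefficients of the leading monosemia of two nonzero minors of $H$. The condition number is $\kappa=6n\chi\in\mathbb R$.

Call a number *basic* if, up to sign, it is a quotient of two minors of $H$. Every nonzero basic number has the form
$$\psi\eta^a,\qquad a\in\mathbb Z,\quad\psi\in\mathbb E,\quad(2\chi)^{-1}\le|\psi|\le2\chi.\tag{5}$$

Suppose each entry of the data has integer coefficients whose absolute values sum to at most $U\ge2$. Then the coefficients of each minor are integers bounded by $(5n+1)!\,U^{5n+1}$. Thus $\log\kappa=O(n\log(nU))$, whatever the exponents are.

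### 3.2. How to measure convergence

The stopping test of [1] asks that the monosemia of the normalized residuals and gap have coefficients at most $\varepsilon$. This test alone does not control the lower priorities. For example, minimize $x_3+\eta x_2$ subject to $x_1+x_2+x_3=1$ and $x\ge0$. The triple
$$x=(0,1,0),\qquad\lambda=\eta,\qquad s=(\varepsilon-\eta,\,0,\,1-\eta)$$
has zero gap, zero primal residual and dual residual $(\varepsilon,0,0)$. It passes the test for any real $\varepsilon>0$, although $x$ maximizes $x_2$. The following stronger target is therefore used, with orders counted from the starting value $\mu=1$.

**Definition 2.** A feasible point is *$l$-exact* if $x^Ts/\eta^l$ is limited.

At such a point both residuals vanish, and $f(x)$ agrees with the optimal value through order $\eta^{l-1}$.

## 4. Non-Archimedean Interior Point Method

Put $\omega=\frac12\log\alpha$, so that $\mu=\eta^k$ corresponds to $\tau=k\omega$. The method follows the central path through a window of real length around each $k\omega$. It covers the infinite distance between consecutive windows in one iteration.

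**Algorithm 1.**

- $\mathrm{Try}(\tau,v)$. Compute $d(\tau,v)$. If $d$ is limited and $\|\operatorname{st}d\|\le1/10$, accept and return $v+\operatorname{st}d$. Otherwise reject.
- $\mathrm{Step}(\tau,h,v,\sigma)$. If $\mathrm{Try}(\tau+h,v+h\sigma)$ accepts, return its output. Otherwise set $v'=\mathrm{Step}(\tau,h/2,v,\sigma)$ and return $\mathrm{Step}(\tau+h/2,h/2,v',\sigma)$.
- $\mathrm{Cross}(\tau,W,v,\sigma)$. Update $v$ by Step on each of the $W$ consecutive unit intervals starting at $\tau$. Return the final $v$, together with the point of $\{-1,0,1\}^n$ nearest to the increment of $v$ over the last unit interval.
- $\mathrm{Run}(T)$. Set $(v,\sigma)=\mathrm{Cross}(0,T+1,0,0)$. For $k=1,\dots,l$:
  1. *Jump:* set $v=\mathrm{Try}(k\omega-T,\ v+(\omega-2T-1)\sigma)$. Abort on rejection.
  2. If $k=l$, output the point (3) of this call. Otherwise set $(v,\sigma)=\mathrm{Cross}(k\omega-T,2T+1,v,\sigma)$.
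- *Main loop.* Call $\mathrm{Run}(T)$ for $T=1,2,4,\dots$ until it produces an output.

Call $(\tau,v)$ *centred* if $\|v-\bar v(\tau)\|\le1/24$. Since $4/99<1/24$ and $e^{0.095}<1.1$, Lemma 1 gives two facts.

**(T1)** An accepted call of Try returns a centred pair.

**(T2)** Try accepts whenever $\|v-\bar v(\tau)\|\le0.095$.

### 4.1. Starting point

Algorithm 1 requires $(0,0)$ to be centred. An embedding of the kind used in [1, 2] arranges this for every solvable problem.

Let $(x^*,\lambda^*,s^*)$ be optimal. Replacing $(b,Q,c)$ by $(\eta^ab,\eta^aQ,\eta^{2a}c)$ multiplies $x^*$ by $\eta^a$, and both $s^*$ and the objective by $\eta^{2a}$. Choose the integer $a$ so that $Q,c,x^*,s^*$ become infinitesimal. If they were limited, $a=1$ suffices. In general, Cramer's rule supplies a value from the exponents of the data. In the original units, the count of monosemia then starts at $\mu=\alpha^{2a}$.

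Let $r_b^0=A\mathbf 1-b$ and $r_c^0=\mathbf 1-Q\mathbf 1-c$. With all variables nonnegative, consider
$$\min\ f(x)+x_{n+1}\quad\text{s.t.}\quad Ax-r_b^0x_{n+1}=b,\quad(r_c^0)^Tx+x_{n+2}=(r_c^0)^T\mathbf 1+1.\tag{6}$$

**Proposition 1.** *The all-ones pair is the central point of (6) at $\mu=1$. Every feasible point of (6) with gap $\delta$ satisfies*
$$Ax-b=x_{n+1}r_b^0,\qquad A^T\lambda+s-Qx-c=s_{n+2}r_c^0,\qquad x_{n+1},s_{n+2}\le2\delta.$$

*Proof.* The multiplier of the last constraint is $-s_{n+2}$. The remaining dual equations are the second displayed identity and $s_{n+1}=1+(r_b^0)^T\lambda$. The all-ones pair satisfies all the equations with $\lambda=0$.

Extend the optimal triple by $x^*_{n+1}=s^*_{n+2}=0$. Then
$$x^*_{n+2}=1+(r_c^0)^T(\mathbf 1-x^*),\qquad s^*_{n+1}=1+(\mathbf 1-x^*)^T(Qx^*+c-s^*)$$
have standard parts $n+1$ and $1$. The extension is feasible with zero gap, so (2) gives $x_{n+1}s^*_{n+1}+s_{n+2}x^*_{n+2}\le\delta$. ∎

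An $l$-exact point of (6) therefore reduces the gap and both original residuals by $l$ full orders of magnitude. When the embedding is used, all parameters below refer to (6). It increases $U$ by a factor $O(n^2)$ at most.

### 4.2. Shape of the central path

This subsection assumes only that $\mathcal M$ contains a positive point. The first step relates each coordinate of the path to an equation of degree at most two.

**Lemma 3.** *Fix $\mu>0$ and $j\le2n$. Let $t$ be the maximum of $z_j$ over the feasible points with gap at most $n\mu$. Then $z_j(\mu)\le t\le2nz_j(\mu)$. Moreover, either $t$ is basic, or*
$$\rho_2t^2+2\rho_1t+\rho_0=2n\mu\tag{7}$$
*for some basic numbers $\rho_0,\rho_1,\rho_2$.*

*Proof.* By transfer it suffices to argue over $\mathbb R$. By (2), the points in question satisfy $\sum_iz_i/z_i(\mu)\le2n$, and $z(\mu)$ is one of them. This proves attainment and both inequalities.

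Let $w^*$ be a maximizer. Let $\mathcal S$ index $\lambda$ and the positive entries of $z^*$ other than $j$. Let $\mathcal F$ be the affine space of solutions of $Gw=g$ supported on $\mathcal S\cup\{j\}$. All points of $\mathcal F$ near $w^*$ are feasible. If $w_j$ is constant on $\mathcal F$, then $t$ is basic by Cramer's rule.

Otherwise $w_j$ can be increased within $\mathcal F$. By maximality, no point of $\mathcal F$ near $w^*$ has both $w_j=t$ and gap below $n\mu$. Thus $w^*$ has gap $n\mu$ and locally minimizes the gap on $\mathcal F\cap\{w_j=t\}$. The Lagrangian $\frac12w^TJw+\pi^T(Gw-g)$, as a function of $y=(w_{\mathcal S},\pi)$, therefore has a stationary point with value $n\mu$. Since $J_{jj}=0$, this function is
$$\tfrac12y^TKy+(tr_1-r_0)^Ty.$$
Here $K$ is the principal submatrix of $H$ indexed by $y$, and $r_1,r_0$ are the corresponding parts of column $j$ and of the last column.

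As $K$ is symmetric, it has a nonsingular principal submatrix $K_{DD}$ of order $\operatorname{rank}K$. The columns indexed by $D$ span the range of $K$, so some stationary point is supported on $D$. All stationary points have the same value. Hence
$$2n\mu=-(tr_1-r_0)_D^TK_{DD}^{-1}(tr_1-r_0)_D.$$
For $a,b\in\{0,1\}$, Schur's formula gives
$$-(r_a)_D^TK_{DD}^{-1}(r_b)_D=\det\begin{bmatrix}K_{DD}&(r_b)_D\\(r_a)_D^T&0\end{bmatrix}\Big/\det K_{DD}.$$
This number is basic, because the principal submatrix of $H$ on $j$ and the last index is zero. ∎

**Proposition 2.** *For each integer $k$ there are $\sigma^k\in\{-1,0,1\}^n$, $\nu^k\in\mathbb Z^n$ and $\gamma^k\in\mathbb E^n$, with $\|\gamma^k\|_\infty\le3\log\kappa$, such that*
$$\|\bar v(\tau)-\sigma^k\tau-\nu^k\omega-\gamma^k\|\le\kappa^{-3}\quad\text{for}\quad k\omega+11\log\kappa\le\tau\le(k+1)\omega-11\log\kappa.$$
*The same holds with any larger real number in place of $\kappa$.*

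*Proof.* Only the inequality $\kappa\ge6n\chi$ is used.

*Step 1: one value of $\mu$.* Let $\mu^*=\eta^{k+\vartheta}$ with $\vartheta=1/\sqrt2$, and apply Lemma 3. Of the four terms in (7), the two largest in absolute value are within a factor $3$ of each other. They cannot be $\rho_0$ and $2n\mu^*$, by (5). Each of the other five pairs can be solved for $t$, with a coefficient between $\kappa^{-2}$ and $\kappa^2$. Including the case of basic $t$, this gives
$$z_j(\mu^*)=\xi_j\phi_j(\mu^*),\qquad\phi_j(\mu)=\eta^{a_j}\mu^{\beta_j},\qquad\kappa^{-3}\le\xi_j\le\kappa^3,$$
with $\beta_j\in\{0,\frac12,1\}$ and $a_j\in\frac12\mathbb Z$. The value $\beta_j=1$ arises only from the pair $2\rho_1t,\ 2n\mu^*$, and then $a_j\in\mathbb Z$.

Since $z_i(\mu^*)z_{n+i}(\mu^*)=\mu^*$ and $\vartheta$ is irrational,
$$\beta_i+\beta_{n+i}=1,\qquad a_i+a_{n+i}=0,\qquad\xi_i\xi_{n+i}=1.$$
In particular, $a_j\in\mathbb Z$ also when $\beta_j=0$. For $i\le n$ set $\sigma_i^k=1-2\beta_i$, $\nu_i^k=-2a_i$ and $\gamma_i^k=\log\xi_i$. Then the entries of $\hat z(\tau,\sigma^k\tau+\nu^k\omega+\gamma^k)$ are exactly $\xi_j\phi_j(\mu)$.

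*Step 2: the whole interval.* Among the $n$-element sets $B\subset\{1,\dots,2n\}$, choose one maximizing $|\det[G_B\ G_\lambda]|\prod_{j\in B}\phi_j(\mu^*)$, where $G_\lambda$ holds the columns of $\lambda$. The maximum is positive, since $G$ has full row rank and $G_\lambda$ has full column rank. Put $z_0=\phi_0=\xi_0=1$. Then $\mathcal M$ is described by
$$z_i=\sum_{j\notin B}\rho_{ij}z_j\qquad(i\in B),$$
where the sum includes $j=0$ and every $\rho_{ij}$ is basic.

Let $C_{ij}(\mu)=\rho_{ij}\phi_j(\mu)/\phi_i(\mu)$. By Cramer's rule and the choice of $B$, $|C_{ij}(\mu^*)|\le1$ for $j\ne0$. The identity
$$\xi_i=\sum_{j\notin B}C_{ij}(\mu^*)\xi_j\tag{8}$$
then shows that $C_{i0}(\mu^*)$ is limited as well.

A nonconstant $C_{ij}$ equals $\psi(\mu/\eta^r)^\beta$, with $\psi$ as in (5) and $\beta\in\{\pm\frac12,\pm1\}$. The exponent $r$ is an integer: for $|\beta|=\frac12$ because $a_i,a_j\in\frac12\mathbb Z$, and for $|\beta|=1$ because then $a_i,a_j\in\mathbb Z$. Limitedness at $\mu^*$ forces $r\le k$ if $\beta>0$, and $r\ge k+1$ if $\beta<0$. Therefore every nonconstant $C_{ij}$ satisfies
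$$|C_{ij}(\mu)|\le2\chi\kappa^{-11}\quad\text{for}\quad\kappa^{22}\eta^{k+1}\le\mu\le\kappa^{-22}\eta^k.$$
This is the interval in the statement, and it contains $\mu^*$.

For such a $\mu$, take the point of $\mathcal M$ with $z_j=\xi_j\phi_j(\mu)$ outside $B$. Subtracting (8) gives, for $i\in B$,
$$\Big|\frac{z_i}{\xi_i\phi_i(\mu)}-1\Big|\le(n+1)\cdot4\chi\kappa^{-11}\cdot\kappa^6\le8n\chi\kappa^{-5}.$$
By Lemma 1(a), $\|d\|\le8n^2\chi\kappa^{-5}\le\kappa^{-3}/4$. Lemma 1(c) completes the proof. ∎

Between $\mu=\eta^k$ and $\mu=\eta^{k+1}$, the slope $\sigma_i^k=1$ means that $x_i$ keeps its order of magnitude, and $\sigma_i^k=-1$ means that $s_i$ does. The slope $0$ is the degenerate case, in which both decrease like $\sqrt\mu$.

**Definition 3.** Let $n_k$ be the number of indices $i$ with $\sigma_i^{k-1}\sigma_i^k\ne1$, that is, whose slope changes or stays zero at level $k$. Put $N=\sum_{k=1}^{l-1}n_k\le n(l-1)$.

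### 4.3. Convergence and complexity

The next lemma converts energy into iterations.

**Lemma 4.** *Start Cross from a centred pair, on an interval of length $W$ and energy $E$. Then all accepted iterates are centred, and at most $W+254\sqrt{WE}$ iterations are made.*

*Proof.* Centredness is (T1). Suppose a call is rejected on a subinterval of length $h$. By (T2), $\|\Delta-h\sigma\|>0.095-1/24>1/20$ there. By Lemma 2, that subinterval has energy above $1/(1000h)$.

Subintervals of equal length do not overlap, and energy is additive and nonnegative. So at most $\min(W/h,\,1000hE)$ calls of length $h$ are rejected. Since $E\le3nW$, the recursion has finite depth. Summing over $h=1,\frac12,\frac14,\dots$ gives two geometric series, with total at most $4\sqrt{1000WE}\le127\sqrt{WE}$. Each rejection creates two further calls. ∎

**Theorem 1.** *Let the data of (1) be as in Section 3.1. Assume that $\mathcal M$ contains a positive point and that $(0,0)$ is centred, as Section 4.1 arranges for any solvable problem. For every $l\ge1$, Algorithm 1 returns an $l$-exact point after*
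$$O\big((l+\sqrt{l(n+N)})\log\kappa\big)$$
*iterations. This is at most $O(l\sqrt n\log\kappa)$. The implied constants are absolute, and the algorithm needs neither $\kappa$ nor $N$.*

*Proof.* Any output is feasible with gap at most $ne^{2T}\eta^l$, so it is $l$-exact.

*Termination.* Let $T^*$ be the least power of two with $T^*\ge11\log\kappa$. In $\mathrm{Run}(T^*)$, the last unit interval of the window at $k\omega$ lies in the range of Proposition 2. The computed increment differs from $\sigma^k$ by at most $2/24+2\kappa^{-3}<1/2$, so it is rounded to $\sigma^k$. The next jump lands within $1/24+2\kappa^{-3}<0.095$ of the path and is accepted. Hence $\mathrm{Run}(T^*)$ does not abort.

*Earlier runs.* Let $T\le T^*$, and suppose the jump to $k\omega-T$ is accepted with slope $\sigma$. Both ends are centred, so the increment of $\bar v$ over the jump is $\omega\sigma$ plus a limited vector. By Proposition 2 and Lemma 2, it is also $\omega\sigma^{k-1}$ plus a limited vector. Thus $\sigma=\sigma^{k-1}$.

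Every window crossed by $\mathrm{Run}(T)$ is therefore contained in the corresponding window of $\mathrm{Run}(T^*)$, and is crossed with the same slope. Let $E^*$ be the total energy of the windows of $\mathrm{Run}(T^*)$. By Lemma 4 and Cauchy–Schwarz, $\mathrm{Run}(T)$ makes $O(lT+\sqrt{lTE^*})$ iterations. All runs together make
$$O\big(lT^*+\sqrt{lT^*E^*}\big).\tag{9}$$

*Total energy.* Write $T=T^*$. The first window has energy $n(T+1)$. For $1\le k<l$, Proposition 2 applies at both ends of $[k\omega-T,\,k\omega+T+1]$. Up to an error of norm $2\kappa^{-3}$, the increment of $\bar v$ over this window is
$$(T+1)\sigma^k+T\sigma^{k-1}+\gamma^k-\gamma^{k-1}$$
plus $\omega$ times an integer vector. That integer vector is zero, because the increment is limited by Lemma 2. The energy of the window is thus at most
$$1+\sum_i\Big[2T+1-(T+1)\sigma_i^{k-1}\sigma_i^k-T(\sigma_i^{k-1})^2\Big]-(\sigma^{k-1})^T(\gamma^k-\gamma^{k-1}).$$
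The bracket vanishes when $\sigma_i^{k-1}\sigma_i^k=1$, and is at most $2T+2$ otherwise. For the last term, summation by parts gives
$$-\sum_{k=1}^{l-1}(\sigma^{k-1})^T(\gamma^k-\gamma^{k-1})=(\sigma^0)^T\gamma^0-(\sigma^{l-1})^T\gamma^{l-1}+\sum_{k=1}^{l-1}(\sigma^k-\sigma^{k-1})^T\gamma^k,$$
which is at most $6(n+N)\log\kappa$. Hence $E^*=O((n+N)\log\kappa+l)$. Substituting in (9) proves the first bound, and $n+N\le nl$ gives the second. ∎

**Remark.** The condition number enters only because the target is exact. For $0<\varepsilon\le1/2$, apply $\mathrm{Cross}(0,\lceil|\log\varepsilon|\rceil,0,0)$ to (6). By Lemma 4 it takes $O(\sqrt n|\log\varepsilon|)$ iterations, and it yields a feasible point with average complementarity at most $\varepsilon$. On the segment from this point to the all-ones pair, some point has average complementarity exactly $\varepsilon$. There the residuals of (6) and all lower monosemia of the gap vanish. A purely coefficientwise tolerance thus needs neither $l$ nor $\kappa$ in its bound.

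### 4.4. Lexicographic problems

Consider
$$\operatorname{lexmin}\ (f_1(x),\dots,f_l(x))\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{10}$$
where $f_k(x)=\frac12x^TQ_kx+c_k^Tx$ is convex and all data are integers of absolute value at most $U\ge2$. Put $L=n\log(nlU)$ and $R=(2n)!\,(lU)^{2n}=2^{O(L)}$.

In the scalarization $\sum_k\eta^{k-1}f_k$, a degenerate variable can contribute to $N$ at many levels. The algorithm below removes each variable as soon as it is known to vanish, so that it is charged only once.

Two facts are needed. First, if $x^*$ minimizes $f_k$ on a convex set $P$, the set of all minimizers is
$$\{x\in P:\ Q_k(x-x^*)=0,\ c_k^T(x-x^*)=0\},\tag{11}$$
because $f_k$ is constant on the segment between two minimizers. Second, bit lengths do not accumulate from one objective to the next. The following lemma is proved in Appendix A.

**Lemma 5.** *If (10) has a solution, it has a solution $x^*$ whose entries are fractions with a common denominator, with numerators and denominator at most $R$.*

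Let $P_0$ be the polytope of nonnegative $(x,x_{n+1},x_{n+2})$ with
$$Ax+(b/R-A\mathbf 1)x_{n+1}=b,\qquad\textstyle\sum_{i=1}^{n+2}x_i=(n+2)R.$$
Insert $x_{n+1}$ as a new first objective, and renumber the objectives $f_1,\dots,f_{l+1}$. Let $P_k$ be the set of minimizers of $f_k$ on $P_{k-1}$. The point $x^*$ of Lemma 5, extended with $x_{n+1}=0$, lies in every $P_k$. Hence every point of $P_{l+1}$ solves (10).

Let $\mathcal A_k$ be the affine hull of $P_k$, and $B_k$ the set of coordinates not identically zero on it. The analytic centre $a^k$ maximizes $\sum_{i\in B_k}\log x_i$ on $P_k$; let $\Phi_k$ be the maximum. By the arithmetic-geometric mean inequality, $a^0=R\mathbf 1$.

*Stage $k$* is the real problem of minimizing $f_k$ on $P_{k-1}$, in the variables $B_{k-1}$. Its space $\mathcal M$ contains a positive point, because $a^{k-1}$ is positive on $B_{k-1}$ and $\mathbf 1$ lies in the row space of the constraints. Write $x[\tau]$ for its primal central path, and $\sigma^0$ for its slope from Proposition 2.

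**Lemma 6.** *There is a number $\bar\kappa=2^{O(L)}$, computable from $n,l,U$ and at least $6(n+2)$, such that Proposition 2 holds with $\bar\kappa$ at every stage. Let $T=\lceil11\log\bar\kappa\rceil$. At stage $k$,*

*(a) $\|\log x[-T]-\log a^{k-1}\|\le2\bar\kappa^{-3}$ on the coordinates $B_{k-1}$;*

*(b) $B_k=\{i:\sigma^0_i=1\}$, and $\|\log x[T+1]-\log a^k\|\le2\bar\kappa^{-3}$ on the coordinates $B_k$;*

*(c) $\log x_i[T+1]\ge-3T-2$ for $i\in B_{k-1}$, and $|\Phi_{k-1}|,|\Phi_k|\le(n+2)T$.*

*Proof.* The space $\mathcal M$ does not depend on which equations describe $\mathcal A_{k-1}$. By (11), their left sides can be chosen among the constraint rows of $P_0$, the rows of the $Q_j$, and the $c_j^T$. Their right sides are obtained by evaluation at $x^*$.

The resulting matrix $H$ has order $O(n)$. Outside three rows and three columns, which contain the right sides and the coefficients of $x_{n+1}$, its entries are integers bounded by $U$. The remaining entries have absolute value $2^{O(L)}$ and a common denominator at most $R^2$. So all nonzero minors have absolute value between $2^{-O(L)}$ and $2^{O(L)}$. This gives $\bar\kappa$.

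The central point minimizes $f_k/\mu-\sum_i\log x_i$ on the bounded set $P_{k-1}$. Hence $x[\tau]\to a^{k-1}$ as $\tau\to-\infty$.

Let $x^\infty$ be a limit point as $\tau\to+\infty$. It lies in $P_k$, since the gap tends to zero. For $x'\in P_k$, put $u=x'-x^\infty$. By (11), $s^Tu=0$ along the path, that is, $\sum_iu_i/x_i[\tau]=0$. The terms with $x_i^\infty=0$ are nonnegative, and would diverge unless $x'_i=0$. So $x^\infty$ has support $B_k$, and $\sum_{i\in B_k}u_i/x_i^\infty=0$ for every $x'\in P_k$. Thus $x^\infty=a^k$.

Now use Proposition 2 with indices $-1$ and $0$. Since $\bar v(\tau)$ is real for real $\tau$, both $\nu^{-1}$ and $\nu^0$ vanish. Up to an error of norm $\bar\kappa^{-3}$, therefore,
$$\log x[\tau]=(\sigma^{-1}-\mathbf 1)\tau+\gamma^{-1}\quad(\tau\le-T),\qquad\log x[\tau]=(\sigma^0-\mathbf 1)\tau+\gamma^0\quad(\tau\ge T).$$
The two limits force $\sigma^{-1}=\mathbf 1$ and $B_k=\{i:\sigma_i^0=1\}$. They also place $\log a^{k-1}$ and $\log a^k$ within $\bar\kappa^{-3}$ of $\gamma^{-1}$ and $\gamma^0$ on their supports. All three claims follow, since $3\log\bar\kappa+1\le T$. ∎

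**Algorithm 2.** Take $T$ from Lemma 6 and set $y=R\mathbf 1$. For $k=1,\dots,l+1$:

1. If $f_k$ is constant on $\mathcal A_{k-1}$, keep $y$, $B$ and $\mathcal A$ unchanged and skip the stage.
2. In the problem of stage $k$, set $v=\mathrm{Try}(-T,\log y-T\mathbf 1)$, and then $(v,\sigma)=\mathrm{Cross}(-T,2T+1,v,\mathbf 1)$.
3. Set $B_k=\{i:\sigma_i=1\}$ and $y_i=e^{v_i-T-1}$ for $i\in B_k$.
4. By Gaussian elimination, compute $\mathcal A_k$ as the set of minimizers of $f_k$ on the affine space $\{x\in\mathcal A_{k-1}:x_i=0\text{ for }i\notin B_k\}$.

Output the point of $\mathcal A_{l+1}$ that minimizes $\sum_{i\in B_{l+1}}(x_i/y_i-1)^2$.

**Theorem 2.** *If (10) has a solution, Algorithm 2 returns an exact one after*
$$O\big(\sqrt{n\min(l,n)}\,L\big)$$
*iterations in real arithmetic, together with $O(1)$ Gaussian eliminations of order $O(n)$ per objective.*

*Proof. Correctness.* The invariant is that $B_k$ and $\mathcal A_k$ are computed correctly, and that $\|\log y-\log a^k\|\le1/24+2\bar\kappa^{-3}$ on $B_k$. It holds initially, and skipped stages preserve it.

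At any other stage, Lemma 6(a) puts the first call within $1/24+4\bar\kappa^{-3}<0.095$ of the path, so it is accepted. As in Theorem 1, Cross returns $\sigma^0$. By Lemma 6(b), step 3 finds $B_k$ and restores the bound on $y$.

The point $a^k$ is positive on $B_k$. It is therefore a local, hence global, minimizer of $f_k$ on the affine space of step 4. The minimizers on that space form an affine set whose nonnegative part is $P_k$. Since $a^k$ is positive on $B_k$, this set is the affine hull $\mathcal A_k$.

At the end, $\|a^{l+1}/y-\mathbf 1\|\le e^{0.06}-1<1$ on $B_{l+1}$. The output is at least as close to $y$, so it is nonnegative and belongs to $P_{l+1}$.

*Complexity.* Every executed stage lowers $\dim\mathcal A_k$. So their number $l'$ is at most $\min(l,n)+1$. For the slope $\mathbf 1$, the energy of stage $k$ is
$$E_k=\sum_{i\in B_{k-1}}\big(\log x_i[-T]-\log x_i[T+1]\big).$$
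By Lemma 6,
$$E_k\le\Phi_{k-1}-\Phi_k+1+(3T+2)\,|B_{k-1}\setminus B_k|.$$
The first difference telescopes, and each variable is removed at most once. Hence $\sum_kE_k=O(nT)$. By Lemma 4 and Cauchy–Schwarz, the number of iterations is
$$O\big(l'T+\sqrt{l'T\cdot nT}\big)=O(\sqrt{l'n}\,L).\qquad∎$$

### 4.5. Implementation considerations

Almost all of Algorithm 1 can be carried out over $\mathbb R$. Within one window, every trial point has the form $\hat z=\phi\odot y$, where $y$ is real and $\phi$ is a fixed vector of powers of $\eta^{1/2}$. Gaussian elimination with complete pivoting describes the rescaled space $\{z/\phi:z\in\mathcal M\}$ as $y_B=Cy_{B^c}+C_0$, with $C$ limited.

If $C_0$ is not limited, then neither is $d$, and Try rejects. Otherwise $d$ is limited by Lemma 1(a), and $\operatorname{st}d$ solves the Newton system of the real affine space given by $\operatorname{st}C$ and $\operatorname{st}C_0$. That space inherits the inequality in (2), so its Newton system is nonsingular. Each run thus needs only $O(l)$ eliminations over $\mathbb R(\eta^{1/2})$, including the one that produces the output.

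## 5. Worked Examples

### 5.1. Example 1: half-integer orders

Minimize $\frac12x^2-\eta x$ over $x\ge0$. Here $s=x-\eta$, so $2\sinh\bar v(\tau)=e^{\tau-2\omega}$. The slopes are $\sigma^0=\sigma^1=0$, and $\sigma^k=1$ for $k\ge2$. At $\mu=\eta$, both $x$ and $s$ have order $\eta^{1/2}$. A method that stays near the central path must therefore allow half-integer exponents, even when the data have none.

### 5.2. Example 2: the factor $\sqrt{ln}$ is attained

Let $l\ge2$. Take $l-1$ groups of $q$ pairs of nonnegative variables with $x_i+x_i'=2$. Give $x_i$ the cost $\eta^k$ in group $k$, and give $x'_i$ no cost. Then $n=2q(l-1)$ and $\bar v(0)$ is infinitesimal. Each $x_i$ changes slope once and no $x'_i$ does, so $N=n/2$. Theorem 1 gives $O(\sqrt{ln}\log\kappa)$ iterations.

In group $k$, the central value of $x_i$ is $2-\sqrt2$ at $\tau=k\omega$, and less than $e^{-2}$ at $\tau=k\omega+1$. So $q$ entries of $\log x$ each decrease by more than $1$. The predictor leaves these entries unchanged, and each accepted correction has norm at most $1/10$. Every such window therefore takes at least $9\sqrt q$ iterations, and Algorithm 1 takes $\Omega(\sqrt{ln})$ in total.

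## 6. Conclusions

In logarithmic coordinates, the central path of a non-Archimedean convex QP is almost straight outside windows of length $O(\log\kappa)$ around the integer orders of magnitude. Jumping between these windows cancels $l$ monosemia exactly. Adding up the energies of the windows before taking a square root gives the bound of Theorem 1, and for lexicographic problems it replaces the factor $l$ by $\sqrt l$.

The results count iterations in exact arithmetic. Floating-point behaviour has not been tested, and no lower bound is claimed for other algorithms. For general non-Archimedean constraints, the worst case of Theorem 1 remains linear in $l$.

## Appendix A. Proof of Lemma 5

By (11), the optimal set of (10) is a nonempty polyhedron in the nonnegative orthant. Let $x^*$ be a vertex of it. The case $x^*=0$ is trivial. Otherwise delete the variables that vanish at $x^*$, and then any dependent equations, so that $x^*>0$.

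Put $V_0=\ker A$ and $V_k=V_{k-1}\cap\ker Q_k$. By induction, $\nabla f_k(x^*)\perp V_{k-1}$. Indeed, the earlier relations make $f_1,\dots,f_{k-1}$ constant on $x^*+V_{k-1}$, so $x^*$ locally minimizes $f_k$ there. All objectives are then constant on $x^*+V_l$. As $x^*$ is a vertex, $V_l=\{0\}$.

For real $t>0$, the function $\sum_kt^{k-1}f_k$ is thus strictly convex on $\{Ax=b\}$. Let $x^*+y(t)$ be its minimizer there. Build a basis of $V_0$ from bases of complements of $V_k$ in $V_{k-1}$. For a basis vector $u$ of the $k$-th group, $u^T\nabla f_j$ vanishes identically when $j<k$. Stationarity along $u$ therefore reads
$$\sum_{j\ge k}t^{j-k}u^T\nabla f_j(x^*+y)=0.$$
These equations form a square linear system for $y\in V_0$, with coefficients polynomial in $t$. At $t=0$ they say that $u^TQ_ky=0$ on the $k$-th group, and hence for all $u\in V_{k-1}$. So $y\in V_{k-1}$ implies $y\in V_k$, and the only solution is $y=0$. The system is nonsingular at $t=0$, which gives $y(t)\to0$ as $t\downarrow0$.

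The optimality system for $x^*+y(t)$ has order at most $2n$. Its entries are integer polynomials in $t$ whose absolute coefficients sum to at most $lU$. By Cramer's rule, $x_i^*+y_i(t)=D_i(t)/D(t)$, where $D_i$ and $D$ have integer coefficients bounded by $R$. Let $t^r$ be the lowest power occurring in $D$. Passing to the limit, $x_i^*$ is the coefficient of $t^r$ in $D_i$ divided by the coefficient of $t^r$ in $D$. ∎
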